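# Closed Form Solutions for Consumption and the Portfolio of Risky Assets: An Exact Criterion in Quadratic Gaussian Markets

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the state vector is Gaussian, excess returns are affine in it and the interest rate is quadratic, the power utility problem has a closed form solution if the investor does not consume or if the market is complete. We determine exactly when there is one with consumption in an incomplete market. We assume constant coefficients, a nonsingular state covariance, non-logarithmic power utility and a finite horizon, and we allow any number of states and assets. If a matrix condition holds, the policy for short horizons is given by Riccati equations and one quadrature. If it fails, then at almost every state the consumption rate, and every risky holding that is not purely myopic, satisfies no algebraic differential equation in the horizon on any interval starting at zero. In particular, no finite system of polynomial ordinary differential equations in the horizon produces the policy.

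JEL classification: C61, G11.

Key words: dynamic programming, consumption, incomplete markets, closed form solution, differential transcendence, polylogarithms.

We study the market introduced by Tenney [15], in which a Gaussian state vector drives affine risk premia and a quadratic interest rate. Tenney solved the portfolio problem in this market, complete or not, for an investor who does not consume. We restore consumption and take the coefficients to be constant and the state covariance nonsingular. For non-logarithmic power utility, we prove that a closed form survives exactly when the unhedgeable shocks never affect the investor's opportunities, in a sense made precise by a matrix condition.

We give "closed form" a wide meaning. A function $h(\tau)$ is *differentially algebraic* if $P(\tau,h,\dot h,\dots,h^{(m)})=0$ for some nonzero polynomial $P$. The analytic functions with this property include the elementary, hypergeometric, elliptic and Painlevé functions, and the solutions of all finite polynomial systems $\dot x=F(\tau,x)$. They are closed under arithmetic, composition, inversion, differentiation and indefinite integration; see Rubel [13]. We ask only that the policy be differentially algebraic in the horizon at a fixed state. The equation may depend on the state and the parameters in any way.

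Merton [12] posed the problem with consumption and solved it for constant opportunities. For terminal wealth, the Gaussian case was solved by Tenney and, with one state variable, by Kim and Omberg [8]. Wachter [16] added consumption in a complete market, and Liu [11] extended both kinds of solution to a general quadratic class. For consumption together with unhedgeable risk, the literature has used approximations, as in Campbell and Viceira [1], and existence theorems, as in Hata, Nagai and Sheu [6]. Kraft, Seifried and Steffensen [9] found exact solutions for recursive utility under a restriction on the preference parameters. Gutekunst, Herdegen and Hobson [5] record the same lack of closed forms for the infinite horizon.

The closest negative result we know is that of Stoikov and Zariphopoulou [14]. They show in a one factor model that the problem does not split into a pure consumption problem and a pure terminal wealth problem unless the market is complete. That excludes one method of solution. We know of no earlier theorem that excludes a closed form itself.

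Our proof treats the horizon as a function of the wealth-consumption ratio and expands it for large values of the state. The coefficients are multiple polylogarithms. Their symmetries produce infinitely many independent variations of the solution, while a differential equation of finite order has room for only finitely many. We take the facts about polylogarithms from Deneufchâtel, Duchamp, Hoang Ngoc Minh and Solomon [3]. The counting of variations is related to Fliess's Lie rank criterion [4], and to the use of variational equations by Casale and Weil [2] to prove irreducibility of ordinary differential equations.

## 1 Economic Framework

The state vector $Y\in\mathbb R^k$ and the vector $dx$ of risky returns follow

$$dY=(b+AY)\,dt+S\,dw,\qquad dx=\alpha(Y)\,dt+G\,dw,$$

where $w$ is a vector of independent Wiener processes. The coefficients $b,A,S,G$ are constant, and $\Sigma=SS'$ and $GG'$ are nonsingular. The interest rate $r(Y)$ is a polynomial of degree at most two, and $\alpha-r1$ is affine in $Y$. With portfolio weights $a$ and consumption $c$, wealth follows

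$$dW=W[a'(\alpha-r1)+r]\,dt-c\,dt+Wa'G\,dw .$$

The investor maximizes

$$E\Big[\int_0^Te^{-\delta t}\frac{c_t^\gamma}{\gamma}\,dt+e^{-\delta T}B^{1-\gamma}\frac{W_T^\gamma}{\gamma}\Big],\qquad \gamma<1,\quad\gamma\ne0,\quad B\ge0,$$

over progressively measurable policies with positive consumption and wealth on $[0,T)$.

Let $\lambda=G'(GG')^{-1}(\alpha-r1)$ and $\Pi=G'(GG')^{-1}G$. We define an adjusted drift and the myopic consumption rate by

$$\mu=b+AY+\frac{\gamma S\lambda}{1-\gamma}=\mu_0+MY,\qquad 
V=\frac1{1-\gamma}\Big(\delta-\gamma r-\frac{\gamma|\lambda|^2}{2(1-\gamma)}\Big)=\tfrac12Y'QY+v'Y+v_0,$$

with $Q$ symmetric. We also put $N=\gamma S(I-\Pi)S'$, which is $\gamma$ times the covariance of the unhedgeable shocks to the state.

Let $\tau=T-t$. For $J=e^{-\delta t}f(\tau,Y)^{1-\gamma}W^\gamma/\gamma$, the Bellman equation becomes

$$f_\tau=\tfrac12\operatorname{tr}(\Sigma\nabla^2f)+\mu'\nabla f-\frac{\nabla f'N\nabla f}{2f}-Vf+1,\qquad f(0,Y)=B,\tag{1}$$

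and the maximizing policy is

$$\frac cW=\frac1f,\qquad a=\frac{(GG')^{-1}(\alpha-r1)}{1-\gamma}+(GG')^{-1}GS'\frac{\nabla f}{f}.\tag{2}$$

The first term of $a$ is the myopic demand and the second is the hedging demand.

## 2 The Criterion for a Closed Form Solution

**Theorem 1** *In the market of Section 1 there are $\tau_0>0$ and a positive solution $f$ of (1) on $(0,\tau_0]\times\mathbb R^k$ such that (2) is optimal for every $T\le\tau_0$.*

*(i) Suppose that*

$$QM^jN=0\quad\text{and}\quad v'M^jN=0,\qquad j=0,\dots,k-1.\tag{3}$$

*Then $f(\tau,Y)=Bf^0(\tau,Y)+\int_0^\tau f^0(t,Y)\,dt$, where $f^0=\exp(Y'\Gamma Y+\Gamma_1'Y+\Gamma_0)$ and, with zero initial values,*

$$\begin{aligned}\dot\Gamma&=2\Gamma\Sigma\Gamma+M'\Gamma+\Gamma M-\tfrac12Q,\\ \dot\Gamma_1&=(2\Gamma\Sigma+M')\Gamma_1+2\Gamma\mu_0-v,\\ \dot\Gamma_0&=\operatorname{tr}(\Sigma\Gamma)+\tfrac12\Gamma_1'\Sigma\Gamma_1+\mu_0'\Gamma_1-v_0.\end{aligned}$$

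*(ii) Suppose that (3) fails. Then for every $Y$ outside a countable union of proper algebraic subsets of $\mathbb R^k$, the consumption rate $1/f(\cdot,Y)$ is not differentially algebraic on any interval $(0,\tau_1)$ with $\tau_1\le\tau_0$. The same holds for every risky weight $a_i(\cdot,Y)$ whose hedging demand is not identically zero in $(\tau,Y)$.*

Proof.

We use Theorem 2 of the next section and Theorems 5 and 6 of the Appendix. Let

$$\mathcal U=\{e:\ QM^je=0\text{ and }v'M^je=0\text{ for all }j\ge0\}.$$

This subspace is invariant under $M$, and $V$ is constant along it. For functions constant along $\mathcal U$, equation (1) therefore reduces to an equation of the same form on $\mathbb R^k/\mathcal U$, whose own subspace $\mathcal U$ is zero. Condition (3) says that the range of $N$ lies in $\mathcal U$. Since $N$ is semidefinite, this holds exactly when the reduced $N$ is zero.

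In case (i) the reduced equation is linear, and the stated function solves it by substitution. For small $\tau$ we have $|\log f^0|\le K\tau(1+|Y|^2)$ with a constant $K$, so Theorem 6 gives optimality.

In case (ii), take the solution of the reduced equation constructed in Theorem 6. It is optimal by the same theorem. Each hedging demand has the form $e'\nabla f/f$, and vanishes if $e\in\mathcal U$. Let $h$ be $f$, or $e'\nabla f/f$ with $e\notin\mathcal U$. By Theorem 5, $h$ is smooth up to $\tau=0$, and its Taylor series $\hat h$ has coefficients polynomial in $Y$. Any algebraic differential equation satisfied by $h(\cdot,Y)$ on $(0,\tau_1)$ is satisfied by $\hat h(\cdot,Y)$.

For each $m$, consider the set of $Y$ at which the monomials of degree at most $m$ in $\tau,\hat h,\dots,\hat h^{(m)}$ are linearly dependent. It is defined by the vanishing of minors, so it is algebraic. If it were the whole space, the monomials would be dependent over $\mathbb C(Y)$, contrary to Theorem 2. Taking the union over $m$ and over the finitely many $h$ proves (ii).

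QED.

A formula for the policy as a function of the horizon must cover short horizons, so (ii) also excludes a closed form valid for all horizons.

With one state variable and nonconstant $V$, condition (3) says that the state is perfectly hedgeable. Thus Wachter's assumption of perfect correlation is necessary for a closed form in the Kim–Omberg model with consumption. In this case the exceptional set of states in (ii) is countable.

Equation (1) depends on the risky assets only through $\Pi$ and $\lambda$. Tenney's basis transformations preserve these, so they cannot remove the obstruction.

## 3 The Hodograph Transformation

Comparing powers of $\tau$ shows that (1) has a unique formal solution $\hat f=B+(1-BV)\tau+\cdots$. Its coefficients are polynomials in $Y$, and it remains unique over any larger differential field of coefficients.

**Theorem 2** *Let the coefficients of (1) be real, with $\Sigma$ positive definite, $N$ nonzero and semidefinite of either sign, and $\mathcal U=0$. Then neither $\hat f$ nor $e'\nabla\hat f/\hat f$, for any real $e\neq0$, satisfies an algebraic differential equation in $\tau$ over $\mathbb C(Y)$.*

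We keep these assumptions until the proof is completed in Section 3.3.

We first choose a scaling. Let $\mathcal K=\{e:QM^je=0\text{ for all }j\ge0\}$, and take real coordinates $Y=(Y_1,Y_2)$ with $\mathcal K=\{Y_1=0\}$. Either block may be empty. Then $M_{12}=0$ and $Q=\operatorname{diag}(Q_{11},0)$. Put $Y_1=y_1/\varepsilon$ and $Y_2=y_2/\varepsilon^2$, and give $y_1,y_2$ the weighted degrees 1 and 2. Define

$$\bar V(y)=\tfrac12y_1'Q_{11}y_1+v_2'y_2,\qquad \bar M=\operatorname{diag}(M_{11},M_{22}).$$

Then $\bar V(Y)=\varepsilon^{-2}\bar V(y)$, and $\bar V\ne0$ because $\mathcal U=0$. We define integers $\nu,d$ and matrices $\bar\Sigma,\bar N$ as follows.

| Case | $\nu$ | $d$ | $\bar\Sigma$ | $\bar N$ |
|---|---|---|---|---|
| $Q=0$ and $v'M=0$ | 3 | 0 | $\Sigma$ | $N$ |
| otherwise, $N_{11}\ne0$ | 2 | 0 | $\operatorname{diag}(\Sigma_{11},0)$ | $\operatorname{diag}(N_{11},0)$ |
| otherwise, $N_{11}=0$ | 2 | 2 | $\operatorname{diag}(\Sigma_{11},0)$ | $N$ |

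In the first row, $\mathcal U=0$ forces $k=1$ and $M=0$. In the last row, semidefiniteness gives $N=\operatorname{diag}(0,N_{22})$.

We now exchange the roles of $\tau$ and $f$. Write $f(\tau,Y)=z$ as $\tau=H(z,Y)$, and put $p=\nabla H$ and $F=1/H_z$. Gradients of functions of $(z,Y)$ are taken at fixed $z$. The chain rule gives

$$f_\tau=F,\qquad\nabla f=-Fp,\qquad \nabla^2f=-F\nabla^2H-p\nabla F'-\nabla Fp'+FF_z\,pp'.$$

Set

$$u=\bar V(Y)z,\qquad \omega=\frac{1-u}u,\qquad \theta=(1-u)\partial_u,\qquad F=(1-u)g .$$

After division by $1-u$, equation (1) becomes the system

$$\theta H=\frac1{\bar Vg},\tag{4}$$

$$g=1-g\,\mu'p+\tfrac12\bar V\,p'\Sigma p\;g(\theta g-g)-\tfrac12\bar V\,p'Np\;\omega g^2-\mathcal E,\tag{5}$$

where $\bar V=\bar V(Y)$ and

$$\mathcal E=\tfrac12g\operatorname{tr}(\Sigma\nabla^2H)+p'\Sigma\Big(\nabla g-\frac{g\nabla\bar V}{\omega\bar V}\Big)+\frac{V-\bar V}{\omega\bar V}.$$

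### 3.1 The Expansion in Polylogarithms

For words $w$ in the letters 0 and 1, define functions on $\mathbb C\setminus[0,\infty)$ by

$$I_\emptyset=1,\qquad I_{0w}(u)=\int_{-1}^uI_w(x)\frac{dx}x,\qquad I_{1w}(u)=\int_{-1}^uI_w(x)\frac{dx}{1-x}.$$

These functions multiply by the shuffle product of words, and they are linearly independent over $\mathbb C(u)$ [3, Theorem 2 and Section 4].

Let $\ell_i$ delete the first letter of a word if that letter is $i$, and give zero otherwise. Let $\rho_i$ do the same with the last letter. These maps are derivations of the shuffle product, and each $\ell_i$ commutes with each $\rho_j$.

Let $\mathcal F$ be the field of meromorphic functions of $y$ on a ball in $\mathbb C^k$ where $\bar V\neq0$. Let $\mathcal R$ be the ring of formal Laurent series in $\varepsilon$ whose coefficients are finite $\mathcal F$-linear combinations of the functions $\omega^iI_w$, $i\in\mathbb Z$. It is an integral domain. On it, $\theta$ and the two blocks of $\nabla$ act by

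$$\theta=\theta_0+\ell_1+\omega\ell_0,\qquad\theta_0=-\omega(1+\omega)\partial_\omega,\qquad \nabla_j=\varepsilon^j\Big(\partial_{y_j}+\frac{\partial_{y_j}\bar V(y)}{\omega\bar V(y)}\,\theta\Big),\quad j=1,2.$$

Give the letter 1 the weight $\nu$ and the letter 0 the weight $\nu+d$, and let $\|w\|$ be the total weight of $w$. The *order* of $\varepsilon^l\omega^iI_w$ is $\|w\|-l$. Let $\mathcal R_m$ consist of the series in which all terms have order at most $m$, and terms with $i>0$ have order at most $m-d$. We identify the part of a series of a given order with a formal sum over words by setting $\varepsilon=1$.

For a vector $p$, put

$$c_1=p'\bar My,\qquad c_2=\tfrac12\bar V(y)\,p'\bar\Sigma p,\qquad c_3=\tfrac12\bar V(y)\,p'\bar Np .$$

Let $g_0,g_1$ be the roots, equal to 1 at $p=0$, of

$$(1+c_1)g_0+c_2g_0^2=1,\qquad(1+c_1)g_1+(c_2-c_3)g_1^2=1.\tag{6}$$

With $\bar V=\bar V(y)$, define

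$$\Phi_1(y,p)=\frac1{\bar Vg_0},\qquad 
\Phi_0(y,p)=\begin{cases}\dfrac1{\bar Vg_0}-\dfrac1{\bar Vg_1},&d=0,\\[2ex]\dfrac{c_3}{\bar V(1+c_1+2c_2g_0)},&d=2.\end{cases}$$

**Theorem 3** *Equations (4) and (5) have a solution $g\in\mathcal R_0$, $H\in\mathcal R_{\nu-2}$ with the following properties.*

*(i) Let $D=\bar V(Y)g\theta$. The algebraic differential relations over $\mathbb C(Y)$ among $\tau$, $1/\hat f$ and $\nabla\hat f/\hat f$, with respect to $\partial_\tau$, are exactly those among $H$, $\bar V(Y)(1+\omega)$ and $-\bar V(Y)\omega gp$, with respect to $D$.*

*(ii) The part $\bar g$ of $g$ of order 0 is nonzero and has coefficients polynomial in $\omega$. The part $\bar H$ of $H$ of order $\nu-2$ is free of $\omega$, has no term with the empty word, and satisfies*

$$\ell_i\bar H=\Phi_i(y,\partial_y\bar H),\qquad i=0,1.\tag{7}$$

Proof.

*Primitives.* We have $\mathcal R_m\mathcal R_{m'}\subset\mathcal R_{m+m'}$, $\omega^{-1}\in\mathcal R_0$ and $\omega\in\mathcal R_d$. The operator $\theta_0$ preserves both $\mathbb C[\omega^{-1}]$ and $\omega\mathbb C[\omega]$, so it preserves $\mathcal R_m$. The operators $\theta-\theta_0$ and $\nabla_j$ map $\mathcal R_m$ into $\mathcal R_{m-\nu}$ and $\mathcal R_{m-j}$ respectively.

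Every power of $\omega$ can be written as $\omega^i=\theta_0P+\kappa_1+\kappa_0\omega$, with a Laurent polynomial $P$ and constants $\kappa_0,\kappa_1$. For $i\le0$ we can take $P\in\mathbb C[\omega^{-1}]$ and $\kappa_0=0$. Then

$$\theta(PI_w+\kappa_1I_{1w}+\kappa_0I_{0w})=\omega^iI_w+P\,\theta I_w .$$

The last term involves a shorter word. By induction, every element of $\mathcal R_m$ has a $\theta$-primitive in $\mathcal R_{m+\nu}$ with the same powers of $\varepsilon$.

*Return to the variable $z$.* We define a homomorphism $\iota$ into $\mathcal F((\varepsilon))((z-B))$.

If $B=0$, its domain is the subring of series whose coefficients are meromorphic at $u=0$, with poles of uniformly bounded order. We expand at $u=0$ and substitute $u=\varepsilon^{-2}\bar V(y)z$. This map is injective.

If $B>0$, its domain is $\mathcal R$. We expand each coefficient at $u=\infty$, in $\mathcal F[[1/u]][\log(-u)]$. We replace $1/u$ by $\varepsilon^2/(\bar V(y)z)$ and $\log(-u)$ by $\log\bar V(y)+\log z$, and then expand at $z=B$. Each power of $\varepsilon$ receives finitely many terms. This map is injective because the functions $z^{-i}(\log z)^j$ are linearly independent.

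In both cases $\iota$ carries $\nabla$ to the gradient in $Y$ at fixed $z$, and carries $\bar V(Y)\theta$ to $(1-\bar V(Y)z)\partial_z$.

*Construction.* Start with $g\in\mathcal R_0$ of the form $1+O(\varepsilon)$. If $B=0$, require also that its coefficients be holomorphic at $u=0$. Define $H$ by (4) and the condition that $\iota H$ vanish at $z=B$. The constant of integration is $O(\varepsilon^2)$, so $H=O(\varepsilon^2)$ and $H\in\mathcal R_{\nu-2}$. In each row of the table,

$$\mu'p\in\mathcal R_0,\qquad \bar V(Y)p'\Sigma p\in\mathcal R_0,\qquad \bar V(Y)p'Np\in\mathcal R_{-d},\qquad\mathcal E\in\mathcal R_{-1}.$$

Hence the right side of (5) is again in $\mathcal R_0$ and of the form $1+O(\varepsilon)$. If $B=0$, it is holomorphic at $u=0$, because $p$ vanishes there. Every term of it that depends on $g$ carries a positive power of $\varepsilon$. Iteration therefore converges $\varepsilon$-adically to a solution of (4) and (5).

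The series $\iota H$ has a simple zero at $z=B$. Its compositional inverse solves (1), and so equals $\hat f$. Under this inversion $D$ becomes $\partial_\tau$, while $1/z=\bar V(Y)(1+\omega)$ and $-Fp/z=-\bar V(Y)\omega gp$. Since $\iota$ is injective, this proves (i).

*Leading parts.* Write $H_{[m]}$ for the part of $H$ of order $m$. The right side of (4) is in $\mathcal R_{-2}$. Hence $\theta_0\bar H=0$, so $\bar H$ is free of $\omega$. For the same reason, the part of $\nabla_jH$ of order $\nu-2-j$ is $\partial_{y_j}\bar H$. There is no empty word in $\bar H$, since $H=O(\varepsilon^2)$. From now on, evaluate $c_1,c_2,c_3$ at $p=\partial_y\bar H$.

Suppose $d=0$. The parts of (5) of order 0 and of (4) of order $-2$ are

$$(1+c_1)\bar g=1+c_2\bar g(\theta_0\bar g-\bar g)-c_3\omega\bar g^2,\qquad \theta_0H_{[-2]}+\ell_1\bar H+\omega\ell_0\bar H=\frac1{\bar V\bar g}.\tag{8}$$

The first equation determines $\bar g$ by induction on word length, with coefficients polynomial in $\omega$. The second then shows that $H_{[-2]}$ has no negative powers of $\omega$. The operator $\theta_0$ vanishes at $\omega=0$ and at $\omega=-1$. Evaluating (8) at these points gives $\bar g(0)=g_0$, $\bar g(-1)=g_1$, and then (7).

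Suppose $d=2$. Then (8) holds without the terms in $c_3$ and $\ell_0$. So $\bar g=g_0$ is free of $\omega$, the equation for $\ell_1\bar H$ follows, and $H_{[-2]}$ has no positive powers of $\omega$.

Let $g^+$ be the sum of the terms of $g$ of order $-2$ with positive powers of $\omega$. There are no such terms in $\mu'p$ or $\bar V(Y)p'\Sigma p$, by what was just shown, or in $\mathcal E\in\mathcal R_{-1}$. Collecting these terms in (5) gives

$$(1+c_1+2c_2g_0)\,g^+=c_2g_0\,\theta_0g^+-c_3\omega g_0^2 .$$

The terms of (4) of order $-4$ with positive powers of $\omega$ give

$$\theta_0H^+_{[-4]}+\omega\ell_0\bar H=-\frac{g^+}{\bar Vg_0^2},$$

where $H^+_{[-4]}$ is the corresponding part of $H_{[-4]}$. Evaluating these two equations at $\omega=-1$ gives the equation for $\ell_0\bar H$.

QED.

### 3.2 Infinitely Many Independent Variations

Define derivations $\Delta_j$ of $\mathcal R$ by

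$$\sum_{j\ge0}x^j\Delta_j=e^{-x\rho_1}\rho_0\,e^{x\rho_1},\qquad\text{that is,}\qquad \Delta_j=\frac{(-1)^j}{j!}(\operatorname{ad}\rho_1)^j\rho_0 .$$

They commute with $\ell_0,\ell_1$ and $\theta$, and $\Delta_j$ lowers the order by $\|01^j\|$. Let $\pi$ be the ring homomorphism that kills words containing 0 and sends $I_{1^i}$ to $s^i/i!$. Then $\pi\ell_1=\partial_s\pi$. We also have

$$\pi\ell_0=\sum_js^j\pi\Delta_j .\tag{9}$$

Indeed, both sides kill every word that does not contain exactly one 0. The operator $\sum_j x^j\pi\Delta_j$ sends $I_{1^i01^l}$ to $(s-x)^ix^l/(i!\,l!)$, and setting $x=s$ gives (9).

**Theorem 4** *The series $q_j=\pi\Delta_j\bar H\in\mathcal F[[s]]$ span a space of infinite dimension over $\mathcal F$. Also, $e'\partial_y\bar H\ne0$ for every real $e\ne0$ that lies in one of the two coordinate blocks.*

Proof.

*Characteristics.* Let $y,\xi,s$ be the functions of $(\sigma,\eta)$ that solve

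$$\dot y=-\bar My+\bar\Sigma\xi,\qquad\dot\xi=\partial_y\bar V(y)+\bar M'\xi,\qquad\dot s=\Lambda:=\bar V(y)+\tfrac12\xi'\bar\Sigma\xi,\tag{10}$$

with $(y,\xi,s)=(\eta,0,0)$ at $\sigma=0$. They are entire in $\sigma$. The vectors $y,\xi$ are affine in $\eta$, and $s$ has degree at most two in $\eta$. Put $n=\frac12\xi'\bar N\xi$.

These are the characteristics of the Hamilton–Jacobi equation

$$\varphi_\sigma=\bar V+\varphi_y'\bar My-\tfrac12\varphi_y'\bar\Sigma\varphi_y,\qquad\varphi(0,y)=0.$$

Along them $\varphi=s$, $\varphi_y=\xi$ and $\varphi_\sigma=\bar V(\eta)$. Where $\bar V\neq0$ we can solve $\varphi=s$ for $\sigma=t(s,y)$, and then $t_s=1/\bar V(\eta)$ and $t_y=-\xi/\bar V(\eta)$. At $p=t_y$,

$$1+c_1=\frac{\bar V(y)-\frac12\xi'\bar\Sigma\xi}{\bar V(\eta)},\qquad c_2=\frac{\bar V(y)\,\xi'\bar\Sigma\xi}{2\bar V(\eta)^2},\qquad c_3=\frac{\bar V(y)\,n}{\bar V(\eta)^2}.$$

So (6) gives $g_0=\bar V(\eta)/\bar V(y)$, and $t_s=\Phi_1(y,t_y)$. By (7), $\pi\bar H$ solves the same equation with the same zero initial value. Hence $\pi\bar H=t$.

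Put $\chi=\bar V(\eta)\Phi_0(y,t_y)$. Substitution in (6) and in the definition of $\Phi_0$ gives

$$\chi\,(\Lambda-\bar V(y)\chi)=n\quad(d=0),\qquad\qquad\chi\Lambda=n\quad(d=2).\tag{11}$$

Applying $\pi\Delta_j$ to (7) with $i=1$ gives $\partial_sq_j=(\partial_p\Phi_1)'\partial_yq_j$. Differentiating (6) gives $\partial_p\Phi_1=-\dot y/\Lambda$. So $q_j$ is constant along characteristics, and $q_j=\psi_j(\eta(s,y))$ for some function $\psi_j$. Now (9), and (7) with $i=0$, give

$$\chi=\bar V(\eta)\sum_j\psi_j(\eta)s^j.\tag{12}$$

Since $s=\sigma\bar V(\eta)+O(\sigma^2)$ and $n=O(\sigma^2)$, it follows from (11) that $\psi_j\in\mathbb C[\eta,1/\bar V]$ and $\psi_0=\psi_1=0$. The system (10) is weighted homogeneous, with $\sigma$ of degree $\nu-2$, $s$ of degree $\nu$ and $\chi$ of degree $-d$. Hence $\psi_j$ is weighted homogeneous of degree $-2-d-\nu j$.

*Nonvanishing.* Let $e$ be a real vector in one block with $e'\xi\equiv0$. Differentiating at $\sigma=0$ gives $e'\partial_y\bar V\equiv0$, and then (10) gives $(\bar Me)'\xi\equiv0$. Thus $(\bar M^je)'\partial_y\bar V\equiv0$ for all $j$. For the first block this says that $e\in\mathcal K$, and for the second that $e\in\mathcal U$. In either case $e=0$.

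This proves the last assertion of the theorem. It also shows that $n\not\equiv0$, because $\bar N$ is nonzero, semidefinite and supported on one block.

*Consequences of finite dimension.* Suppose that the $q_j$ span a space of finite dimension. Their coefficients are rational in $y$, so there are $J$ and rational functions $C_{ji}$ with

$$\psi_j(\eta)=\sum_{i\le J}C_{ji}\big(y(\sigma,\eta)\big)\,\psi_i(\eta)\qquad\text{for all }j.\tag{13}$$

We shall use the following observation twice. If only finitely many $\psi_j$ are nonzero, then (11) and (12) continue analytically to all $\sigma\in\mathbb C$, and therefore

$$s(\sigma,\cdot)^2\ \text{ divides }\ n(\sigma,\cdot)\ \text{ in }\mathbb C[\eta,1/\bar V],\quad\text{for every }\sigma\in\mathbb C.\tag{14}$$

Call an irreducible complex factor $P$ of $\bar V$ *persistent* if it divides $\bar V(y(\sigma,\cdot))$ for all $\sigma$, or divides $\Lambda(\sigma,\cdot)$ for all $\sigma$. By analyticity, a divisibility of this kind that holds for uncountably many $\sigma$ holds for all $\sigma$.

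*Case 1: no factor is persistent.* Fix $P$ and $j$, and let $C$ be a common denominator of the $C_{ji}$. Suppose that $P$ divided $C(y(\sigma,\cdot))$ for all small $\sigma$. The same would then hold, for all $\sigma$, with $C$ replaced by one of its irreducible factors. Setting $\sigma=0$ identifies that factor with $P$, so $P$ would be persistent.

We may therefore choose $\sigma$ so that the coefficients in (13) have no pole along $P=0$. The pole order of $\psi_j$ along each factor $P$ is thus bounded independently of $j$. Since the weighted degree of $\psi_j$ tends to $-\infty$, we have $\psi_j=0$ for large $j$, and (14) holds.

For small $\sigma\ne0$, the polynomial $n(\sigma,\cdot)$ is nonzero, and its ordinary degree is less than twice that of $s(\sigma,\cdot)$. Indeed, if $Q\ne0$ then $\deg s=2\ge\deg n$, and if $Q=0$ then $\deg s=1$ and $\deg n=0$. By (14), $s(\sigma,\cdot)$ must share a factor with $\bar V$. One such factor divides $s(\sigma,\cdot)$ for all $\sigma$, and so divides $\Lambda=\dot s$. This is a contradiction.

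*Case 2: some factor $P$ is persistent.* Let $\mathcal M=(\bar My)'\partial_y$ and $\Xi=(\partial_y\bar V)'\bar\Sigma\,\partial_y\bar V$. From (10), with the coefficients evaluated at $\eta$,

$$\bar V(y)=\bar V-\sigma\mathcal M\bar V+\tfrac12\sigma^2(\mathcal M^2\bar V+\Xi)+O(\sigma^3),\qquad\Lambda=\bar V(y)+\tfrac12\sigma^2\Xi+O(\sigma^3).$$

So $P$ divides $\mathcal M\bar V$, and it divides $\mathcal M^2\bar V+\Xi$ or $\mathcal M^2\bar V+2\Xi$. If $P$ is a simple factor, the first fact gives $P\mid\mathcal MP$. If $\bar V$ is a constant multiple of $P^2$, then $P\mid\Xi$, and the second fact gives $P\mid\mathcal MP$. In both cases $P\mid\mathcal M^2\bar V$, and hence $P\mid\Xi$.

This excludes $\nu=3$, where $\Xi$ is a nonzero constant. It also excludes $\bar V=PP_2$ with non-proportional real linear forms, because $\Xi$ is then a positive multiple of $P_2^2$ on $P=0$. So, up to a constant, $\bar V$ is irreducible, a square, or a product of conjugate factors. In each case $\bar V$ divides the real polynomials $\mathcal M\bar V$ and $\Xi$. By homogeneity,

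$$\mathcal M\bar V=\kappa\bar V,\qquad\Xi=2\kappa_*\bar V\tag{15}$$

for real constants $\kappa,\kappa_*$.

Suppose first that $Q=0$. Then $v'M=\kappa v'$, and $\kappa\neq0$ because $\nu=2$. Since $\mathcal U=0$, we have $k=1$, and we may take $v=1$. Here $d=2$ and $\bar\Sigma=0$. Equations (10) and (11) give

$$y=\eta-\kappa s,\qquad\xi=s/y,\qquad\chi=\frac{Ns^2}{2(\eta-\kappa s)^3}.$$

For every $j\ge2$, therefore, $q_j$ is a nonzero constant times $(y+\kappa s)^{-j-2}$. These functions are independent over $\mathcal F$, a contradiction.

Suppose next that $Q\ne0$. Then $\Xi$ is a nonzero function of $y_1$ alone, so $\kappa_*\ne0$ and $v_2=0$. Hence $\mathcal K\subset\mathcal U=0$, and $d=0$. By (15), $QM+M'Q=\kappa Q$ and $Q\Sigma Q=\kappa_*Q$. The first identity makes $\ker Q$ invariant under $M$, so $\ker Q\subset\mathcal K=0$.

In coordinates with $\Sigma=I$ we obtain $Q=\kappa_*I$ and $M=\frac\kappa2I+\Omega$, with $\Omega$ skew-symmetric. The solution of (10) is

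$$y=\beta e^{-\sigma\Omega}\eta,\qquad\xi=(\dot\beta+\tfrac\kappa2\beta)\,e^{-\sigma\Omega}\eta,\qquad s=\tfrac12y'\xi,$$

where $\ddot\beta=(\kappa^2/4+\kappa_*)\beta$, $\beta(0)=1$ and $\dot\beta(0)=-\kappa/2$. Since $\kappa_*\neq0$, the function $\beta$ is not a single exponential. It therefore has a complex zero $\sigma_*$, which is simple.

Fix a point $y$ at which $\bar V$, the nonzero $\psi_j$ and the denominators in (13) do not vanish. By (13), the entire functions

$$\psi_j(\eta)=\beta(\sigma)^{2j+2}\,\psi_j(e^{\sigma\Omega}y)$$

of $\sigma$ span a space of finite dimension. The nonzero members of such a space vanish to bounded order at $\sigma_*$. So $\psi_j=0$ for large $j$, and (14) holds. Since $s(\sigma_*,\cdot)=0$, we get $n(\sigma_*,\cdot)=0$. But $\eta\mapsto\xi$ is invertible at $\sigma_*$, so $N=0$. This is again a contradiction.

QED.

### 3.3 Proof of Theorem 2

It is enough to treat $1/\hat f$ and $e'\nabla\hat f/\hat f$. Let $h$ be the corresponding element $\bar V(Y)(1+\omega)$ or $-\bar V(Y)\omega g\,e'p$ of $\mathcal R$. By Theorems 3 and 4, the part of $h$ of highest order depends on $\omega$, so $\theta_0$ does not kill it. If $h$ has order $m_0$, then $Dh$ has order exactly $m_0+2$.

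Suppose that the series satisfies an equation $P=0$ of order at most $m$. Choose $P$ of least total degree in the unknown and its derivatives, so that not all the partial derivatives of $P$ in these variables vanish at the series. By Theorem 3(i),

$$P(H,h,Dh,\dots,D^mh)=0,\tag{16}$$

and the corresponding partial derivatives $P_0,\dots,P_m\in\mathcal R$ are not all zero.

Define the variation at fixed horizon by

$$\tilde\Delta_j=\Delta_j-(\Delta_jH)\,D .$$

This is a derivation. It kills $\mathcal F((\varepsilon))$, and it kills $H$ because $DH=1$. Its commutator with $D$ is a multiple of $D$ that kills $H$, and hence is zero. Applying it to (16) gives

$$\sum_{i=0}^mP_i\,D^i(\tilde\Delta_jh)=0\qquad\text{for all }j.$$

This is a single nontrivial linear differential equation. We regard it in the field of Laurent series in $\varepsilon$ with coefficients meromorphic in $(y,u)$, where the constants of $D$ are $\mathcal F((\varepsilon))$. Any $m+1$ of the $\tilde\Delta_jh$ are therefore dependent over $\mathcal F((\varepsilon))$.

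By Theorem 4, choose $m+1$ indices for which the $q_j$ are independent. For these indices, $(\Delta_jH)Dh$ has order $m_0+\nu-\|01^j\|$, while $\Delta_jh$ has order at most $m_0-\|01^j\|$. So the leading part of $\tilde\Delta_jh$ is $-\Delta_j\bar H$ times the leading part of $Dh$.

Take the terms of highest order in a dependence among these $\tilde\Delta_jh$, cancel the leading part of $Dh$, and apply $\pi$. The result is a nontrivial dependence among the chosen $q_j$ over $\mathcal F$, a contradiction.

QED.

### 3.4 Recursive Utility and Square Root Factors

The argument applies to two other one factor models. We state the conclusions for positive classical solutions of the Bellman equation, with nonconstant $V$ and constant initial value $B\ge0$. We do not prove verification theorems for these models.

For Epstein–Zin utility with risk aversion $1-\gamma$ and elasticity of substitution $\phi\ne1$, take $J$ proportional to $f^{\gamma/(\phi-1)}W^\gamma/\gamma$. If $\varrho$ is the correlation of the Gaussian state with the risky asset, the equation has the form (1) with

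$$N=\Sigma\Big[1-\frac\gamma{\phi-1}\Big(1+\frac{\gamma\varrho^2}{1-\gamma}\Big)\Big].$$

The condition $N=0$ is the parameter restriction of Kraft, Seifried and Steffensen [9]. Theorems 2 and 5 show that in this model it is necessary for a closed form.

In the Heston and Cox–Ingersoll–Ross models, with the price of risk proportional to the square root of the factor, let $Y>0$ be that square root. We obtain (1) with $V=\frac12QY^2+v_0$ and $\mu=MY+\mu_{-1}/Y$. The added term contributes an element of $\mathcal R_{-2}$ to (5), so it can be included in $\mathcal E$. The Taylor coefficients are now Laurent polynomials in $Y$, and the proof is otherwise unchanged. If $N\ne0$, then $f(\cdot,Y)$ is not differentially algebraic on any interval starting at zero, except possibly at countably many $Y$.

## 4 Conclusion

We have classified the closed form solutions of the finite horizon problem with non-logarithmic power utility and consumption, in Tenney's market with constant coefficients and nonsingular state covariance. After the states that do not matter to the investor are removed, either all remaining state risk can be hedged or it cannot. In the first case, the known Riccati solution and one quadrature give the policy. In the second, at almost every state, no algebraic differential equation in the horizon gives the consumption rate or any nonzero hedging demand on an interval starting at zero.

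The result does not exclude infinite series, or integrals in which the horizon is a parameter of the integrand. It also does not address the infinite horizon, where the policy no longer depends on $\tau$.

## A Regularity, Existence and Optimality

The methods here are standard; compare [6] for existence and [7] for the duality argument. We use two facts from [10, Chapter V] about equations $Z_\tau=\frac12\operatorname{tr}(\Sigma\nabla^2Z)+F(\tau,Y,Z,\nabla Z)$, where $F$ is smooth and is a polynomial of degree at most two in $\nabla Z$.

- A bound on $|Z|$ gives interior bounds on all derivatives of $Z$.
- The problem on a ball with zero data has a classical solution if $F(\tau,Y,0,0)$ vanishes near the boundary and $ZF(\tau,Y,Z,0)\le C(1+Z^2)$.

**Theorem 5** *Let $\Sigma$ be positive definite, and let $\mu,V$ be smooth on an open set of states. Let $f$ be a positive classical solution of (1) for $\tau>0$, continuous up to $\tau=0$. Then $f$ and $\nabla f/f$ are smooth up to $\tau=0$, with Taylor series $\hat f$ and $\nabla\hat f/\hat f$.*

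Proof.

We work on a ball $|Y-Y_*|\le r_*$ and for small $\tau$. All constants are locally uniform in $Y_*$. Comparisons are made at a first point of contact, and $\epsilon>0$ tends to zero afterwards.

First, $f/(B+\tau)$ is bounded above and away from zero. For $B>0$ this follows from continuity. For $B=0$, take $C_1r_*^2>\sup f$. Then $\epsilon+C_1|Y-Y_*|^2+C_2\tau$ is a strict supersolution for large $C_2$. Also $c(\tau-\epsilon)(r_*^2-|Y-Y_*|^2)^2$ is a strict subsolution on $\tau>\epsilon$ for small $c>0$. Evaluating both at $Y_*$ gives the bounds.

Let $f_m$ be the truncation of $\hat f$ at degree $m+1$. Then $Z_m=\log(f/f_m)$ is bounded and satisfies

$$\Big|\partial_\tau Z_m-\tfrac12\operatorname{tr}(\Sigma\nabla^2Z_m)-\frac{e^{-Z_m}-1}{f_m}\Big|\le C\big(|\nabla Z_m|+|\nabla Z_m|^2+\tau^m\big).$$

Choose $C_1$ with $C_1r_*^{2m+2}>\sup|Z_m|$, and then $C_2$ large. On $\tau\le1/C_2$, compare $\pm Z_m$ with

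$$C_1\big(|Y-Y_*|^2+C_2\tau\big)^{m+1}+\epsilon\,l(\tau),$$

where $l=1$ if $B>0$ and $l=\log(1/\tau)$ if $B=0$. This function exceeds $|Z_m|$ near $\tau=0$ and on the boundary of the ball. The time derivative of its first term strictly dominates the spatial terms and $C\tau^m$. The term $(e^{-Z_m}-1)/f_m$ has the sign opposite to that of $Z_m$.

When $B=0$ we may assume $\tau\le e^{-4}$, $\epsilon\le\frac14$ and $f_m\le2\tau$. At a contact point $|Z_m|\ge4\epsilon$, so $|e^{-Z_m}-1|/f_m\ge\epsilon/\tau$. This offsets the derivative of $\epsilon l$. In both cases there is no contact, and $Z_m(\tau,Y_*)=O(\tau^{m+1})$.

Finally, rescale the cylinder $[\tau/2,2\tau]\times\{|Y-Y_*|\le\sqrt\tau\}$ to unit size. The equation for $Z_m$ then has uniformly bounded smooth coefficients, so all interior derivatives are bounded. By interpolation, they are $O(\tau^{m/2})$ in the rescaled variables. Since $m$ is arbitrary, the theorem follows.

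QED.

**Theorem 6** *In the market of Section 1, for every sufficiently large $K$ there is $\tau_0>0$ with the following properties. Equation (1) has a positive classical solution on $(0,\tau_0]\times\mathbb R^k$ with*

$$\Big|\log\frac f{B+\tau}\Big|\le K\tau(1+|Y|^2).\tag{17}$$

*For any such solution and any $T\le\tau_0$, the policy (2) is optimal. The existence statement also holds for the reduced equation on $\mathbb R^k/\mathcal U$.*

Proof.

For $Z=\log(f/(B+\tau))$, equation (1) reads

$$Z_\tau=\mathcal AZ-V+\frac{e^{-Z}-1}{B+\tau},\qquad\mathcal AZ=\tfrac12\operatorname{tr}(\Sigma\nabla^2Z)+\mu'\nabla Z+\tfrac12\nabla Z'(\Sigma-N)\nabla Z .$$

Write $\langle Y\rangle=1+|Y|^2$, and take $K$ with $|V|\le K\langle Y\rangle/2$. Choose $\tau_0$ so that $|\mathcal A(\pm K\tau\langle Y\rangle)|<K\langle Y\rangle/2$ for $\tau\le2\tau_0$. Then $\pm K\tau\langle Y\rangle$ are a supersolution and a subsolution.

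On the ball of radius $j$, solve the equation with zero data, with $B$ replaced by $B+1/j$, and with $V$ cut off near the boundary. These solutions lie between the two barriers. By the interior bounds, a subsequence converges to a solution satisfying (17). The same construction applies to the reduced equation.

Now let $\hat W,\hat c$ be the wealth and consumption under (2), and put $X=e^{-\delta t}f^{1-\gamma}\hat W^\gamma$ and $L=X/\hat W=e^{-\delta t}\hat c^{\gamma-1}$. Itô's formula and (1) give

$$\frac{dX}X=-\frac{dt}f+\zeta'dw,\qquad\frac{dL}L=-r\,dt-\big[\lambda-(1-\gamma)(I-\Pi)S'\nabla Z\big]'dw,$$

where $\zeta=\gamma\lambda/(1-\gamma)+[\gamma\Pi+(1-\gamma)I]S'\nabla Z$. By Theorem 5, $\nabla Z$ is locally bounded up to $\tau=0$. If $B=0$, then $\int_0^Tdt/f=\infty$ and $X_T=0$.

For any admissible policy, $LW+\int Lc\,dt$ is a nonnegative local martingale. Hence $W_T$ exists as a limit, and

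$$E\Big[L_TW_T+\int_0^TLc\,dt\Big]\le X_0.\tag{18}$$

We show that (2) gives equality. Put $\Psi=1+K(\tau+\tau_0)\langle Y\rangle-Z$, so that $\Psi\ge1+K\tau_0\langle Y\rangle$. The drift of $X\Psi$ is

$$X\Big[-\Psi_\tau+\tfrac12\operatorname{tr}(\Sigma\nabla^2\Psi)+\big(\mu+(\Sigma-N)\nabla Z\big)'\nabla\Psi-\frac\Psi f\Big].$$

Since $\gamma<1$, the matrix $\Sigma-N$ is positive definite, so $\mathcal A$ is convex. By the choice of $\tau_0$, the drift is therefore at most $X(1-\Psi)/f\le0$. If $T_j$ is the first time that $|Y|\ge j$, it follows that $E[X_{T_j};\,T_j\le T]=O(j^{-2})$.

The process $X+\int X/f\,dt$, stopped at $T_j$, is a martingale because $\zeta$ is bounded before $T_j$. Since $X/f=L\hat c$, letting $j\to\infty$ gives equality in (18) for the policy (2).

Concavity gives $e^{-\delta t}(c^\gamma-\hat c^\gamma)/\gamma\le L(c-\hat c)$, and the corresponding inequality for terminal wealth when $B>0$. Integrating, taking expectations and using (18) shows that no admissible policy does better than (2), whose value is $X_0/\gamma$.

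QED.
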